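# Simultaneous Confidence Intervals of Off-policy Evaluation: Matching Cube-Root Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation (OPE) is often run on one dataset for many target policies and many initial distributions. Feng, Tang, Zhang and Liu (2021) gave a kernel confidence interval for one policy that is valid under arbitrarily dependent data and has statistical error $O(n^{-1/2})$. They asked for intervals that hold for different policies and initial distributions simultaneously. We show that no such extension can keep the root-$n$ rate. For policy classes of VC dimension $v$, the optimal worst-case error is of order $(v/n)^{1/3}$, when coverage is required under their data assumption and length is measured on models with bounded transition densities. The lower bound applies to every procedure, on a single model in which the observed next states are i.i.d. uniform. The upper bound is attained by their interval with a new data-dependent threshold. A nearly root-$n$ rate returns if the initial distribution is fixed, if the transitions are i.i.d., or if the value class has moderate dimension.

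## 1 Introduction

Off-policy evaluation (OPE) uses logged transitions to estimate what a policy would earn if deployed. The policy to be reported is usually chosen after looking at the data. The initial distribution may also depend on the data: a hospital may ask how a treatment rule would have performed on the patients in its records. A confidence statement that survives both choices must hold for all policies and all initial distributions at once.

Feng et al. (2021) constructed an interval for one policy under a very weak data assumption. Each state-action pair may be chosen from the past in any unknown way, and the Q-function only needs to lie in a ball of a reproducing kernel Hilbert space (RKHS). All statistical error enters through one number, a *tolerance* of order $n^{-1/2}$ on the kernel Bellman loss. Their conclusion asks how to treat different policies and initial distributions simultaneously.

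Classical uniform convergence suggests that a policy class of VC dimension $v$ should raise the tolerance to about $\sqrt{v/n}$. We prove that the correct order is $(v/n)^{1/3}$. Thus the sample size needed for tolerance $\varepsilon$ is $v/\varepsilon^3$. Neither kind of simultaneity causes this loss alone, as Table 1 shows.

| Covered at once | Length measured on | Tolerance | Reference |
|---|---|---|---|
| One policy, all initial distributions | any data | $O(n^{-1/2})$ | Feng et al. (2021) |
| All policies, one initial distribution | bounded densities | $O(\sqrt{v\log n/n})$ | Proposition 7.1 |
| **All policies, all initial distributions** | **bounded densities** | $\Theta((v/n)^{1/3})$ | **Corollary 6.2** |
| All policies, all initial distributions | i.i.d. transitions | $O(\sqrt{v\log n/n})$ | Proposition 7.2 |
| The same, with an RKHS of dimension $d$ | bounded densities | $O(\sqrt{v\log n/n}+v\log(dn)/n)$ | Theorem 7.3 |

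*Table 1: In every row, coverage holds under arbitrary dependence and without a density bound. The discount factor, density bound and confidence level are treated as constants.*

The exponent comes from a balance. In each phase of data collection, a policy can have about $v$ expected visits to rewarding states without any of them appearing in the log. Over $m$ phases this hides a value of $vm/n$. Each phase uses a new direction of the RKHS, so the Q-function has norm about $\sqrt m\cdot vm/n$. A bounded norm allows $m\asymp(n/v)^{2/3}$. Our lower bound realizes this scheme undetectably, and our upper bound shows that nothing more can be hidden.

**Outline.** Section 2 states the problem and Section 3 reviews earlier work. Section 4 recalls the single-policy interval. Section 5 gives the upper bound and Section 6 the lower bound. Section 7 treats the cases with a nearly root-$n$ rate. The Appendix contains the proofs.

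## 2 Setting, Data Assumption, Goal

The state space $\mathcal S$ is standard Borel, the actions are $\{0,1\}$, and $x=(s,a)$ denotes a state-action pair. A *model* is a kernel $P(r,s'\mid x)$ with $|r|\le1$. The discount factor is $\gamma\in(0,1)$.

We identify a deterministic policy with the measurable set of states where it takes action 1. Let $\Pi$ be a countable class of such policies with VC dimension at most $v$, where $1\le v\le n$. Write $q(s,\pi)$ for $q(s,\pi(s))$ and $q^\pi$ for the Q-function of $\pi$. The value under an initial distribution $\rho$ is
$$J(\pi,\rho)=\mathbb E_{s\sim\rho}\,q^\pi(s,\pi).$$

Let $k,\tilde k$ be measurable kernels on state-action pairs with $k(x,x)\le1$ and $\tilde k(x,x)\le1$. Their RKHSs $\mathcal H,\tilde{\mathcal H}$ are assumed separable. Let $\mathcal Q$ be the unit ball of $\tilde{\mathcal H}$, so that $|q|\le1$ on $\mathcal Q$. Other radii and reward ranges reduce to these by rescaling. A policy is *realizable* under a model if $q^\pi\in\mathcal Q$.

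**Assumption 2.1 (Data Assumption; Feng et al., 2021).** The data are $(x_i,r_i,s_i')_{i=1}^n$. Given $x_i$ and the first $i-1$ transitions, $(r_i,s_i')$ has law $P(\cdot\mid x_i)$.

We call the mechanism that chooses the $x_i$ the *logger*. It is unknown and unrestricted.

**Goal.** A *band* is a possibly randomized rule that computes an interval $C(\pi,\rho)$ from the data for every $\pi\in\Pi$ and every $\rho$. It is *valid* if, for every model and every logger,
$$\Pr\big(J(\pi,\rho)\in C(\pi,\rho)\text{ for all realizable }\pi\in\Pi\text{ and all }\rho\big)\ge1-\delta. \tag{1}$$
We want a valid band that is short when the model is well behaved. Fix a known probability measure $\nu$ on $\mathcal S$ and a number $\kappa\ge1$. A model is *regular* if
$$P(s'\in\cdot\mid x)\le\kappa\,\nu(\cdot)\qquad\text{for all }x.$$
Regularity places no restriction on the logger. We use it only to bound length, never to prove coverage.

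**Notation.** Let $\mathcal G_i$ be the $\sigma$-field generated by $x_i$ and the first $i-1$ transitions. Let $P_i$ be the law of $s_i'$ given $\mathcal G_i$. The set on which two policies disagree is $\pi\triangle\pi'$. Throughout,
$$\Lambda=\lceil 8n\kappa/\delta\rceil,\qquad \lambda=10v\log\Lambda .$$

## 3 Related Work

**Interval Estimation in OPE.** The kernel Bellman loss is due to Feng et al. (2019). It was turned into confidence intervals by Feng et al. (2020, 2021), and Jiang and Huang (2020) studied related intervals at the population level. Amortila et al. (2026) discuss the difference between fixed and arbitrary initial distributions for one policy in linear OPE.

**Uniformity over Policies.** Yin et al. (2021) prove uniform OPE bounds in tabular models. Zanette and Wainwright (2022) obtain intervals across a policy class, with a threshold set by the metric entropies of the policy, value and test classes. Zhan et al. (2021) treat adaptively logged bandits with i.i.d. contexts. For general dependent sequences, uniform martingale bounds involve sequential complexities (Rakhlin et al., 2015), which VC dimension does not control. For problem (1), we know of no earlier upper bound in terms of $v$ and no lower bound above the order $\sqrt{v/n}$.

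**Bounded Densities.** Smoothed online learning recovers VC rates by assuming bounded conditional densities (Haghtalab et al., 2021; Block et al., 2024). Mineiro and Howard (2023) instead construct bands for distribution functions that are always valid and become short under bounded densities; see also Hultberg et al. (2026). We adopt their criterion. Requiring coverage on a large model and short length on a submodel is also the theme of adaptive confidence sets (Low, 1997; Robins and van der Vaart, 2006).

**Techniques.** Our upper bound uses online gradient descent (Zinkevich, 2003) inside a concentration proof, in the spirit of Rakhlin and Sridharan (2017). Running a learner in blocks to limit its switches is standard (Arora et al., 2012). The lower bound combines an adversarial tree (Littlestone, 1988) with one-time pads (Shannon, 1949). Section 7 uses sample splitting as in Robins and van der Vaart (2006), and random action sequences as in Kearns et al. (1999).

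## 4 The Dual Bound for a Single Policy

This section restates the construction of Feng et al. (2021). Define the empirical and expected Bellman residuals
$$\hat R_i^\pi q=q(x_i)-\gamma q(s_i',\pi)-r_i,\qquad R_i^\pi q=\mathbb E[\hat R_i^\pi q\mid\mathcal G_i].$$
The kernel Bellman loss and its semi-expected version are
$$L(\pi,q)=\Big\|\frac1n\sum_i\hat R_i^\pi q\;k(x_i,\cdot)\Big\|_{\mathcal H},\qquad L^*(\pi,q)=\Big\|\frac1n\sum_iR_i^\pi q\;k(x_i,\cdot)\Big\|_{\mathcal H}.$$
For a weight function $\omega\in\mathcal H$, put $\hat J_\omega=\frac1n\sum_i\omega(x_i)r_i$ and
$$I(\omega;\pi,\rho)=\sup_{q\in\mathcal Q}\Big\{\mathbb E_\rho\, q(s,\pi)-\frac1n\sum_i\omega(x_i)\big(q(x_i)-\gamma q(s_i',\pi)\big)\Big\}.$$
The dual interval is
$$C_\varepsilon(\pi,\rho)=\big\{J:\ |J-\hat J_\omega|\le I(\omega;\pi,\rho)+\varepsilon\|\omega\|_{\mathcal H}\ \text{ for all }\omega\in\mathcal H\big\}.$$
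The difference $\mathbb E_\rho q(s,\pi)-\hat J_\omega$ equals the expression inside the supremum plus $\frac1n\sum_i\omega(x_i)\hat R_i^\pi q$. Since $\mathcal Q$ is symmetric, Cauchy–Schwarz gives
$$q\in\mathcal Q,\ \ L(\pi,q)\le\varepsilon\quad\Longrightarrow\quad \mathbb E_\rho\, q(s,\pi)\in C_\varepsilon(\pi,\rho)\ \text{ for every }\rho. \tag{2}$$
For one realizable policy, martingale concentration gives $L(\pi,q^\pi)\le3\sqrt{2\log(2/\delta)/n}$ with probability at least $1-\delta$. This event does not involve $\rho$, which yields the first row of Table 1.

**Tolerance of a General Band.** The length of $C_\varepsilon(\pi,\rho)$ is at most
$$W_\varepsilon(\pi,\rho)=2\inf_{\omega\in\mathcal H}\big\{I(\omega;\pi,\rho)+\varepsilon\|\omega\|_{\mathcal H}\big\}.$$
This quantity accounts for how well the data cover $(\pi,\rho)$, so we use it as the benchmark. An arbitrary band *has tolerance $\varepsilon$* on a dataset if $|C(\pi,\rho)|\le W_\varepsilon(\pi,\rho)$ for all $\pi$ and $\rho$.

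The *optimal tolerance* $\varepsilon^*(n,v)$ is the infimum of the numbers $\varepsilon$ with the following property. For every choice of $\mathcal S,k,\tilde k,\nu,\Pi$ as in Section 2, some valid band has tolerance $\varepsilon$ with probability at least $1-\delta$ under every regular model and every logger.

## 5 Uniform Concentration of Kernel Bellman Loss

By (2), it suffices to bound $L(\pi,q^\pi)$ for all realizable policies by an observable quantity.

Before seeing the data, choose a set $\bar\Pi\subseteq\Pi$ of at most $\Lambda^{9v}$ *anchors*. Assign to each $\pi$ an anchor $\bar\pi$ with $\nu(\pi\triangle\bar\pi)\le\Lambda^{-4}$. This is possible by Haussler's packing bound (Appendix A). Define
$$\hat\Delta=\max_{\pi\in\Pi}\ \#\{i:s_i'\in\pi\triangle\bar\pi\}.$$

**Lemma 5.1.** Under a regular model and any logger, $\hat\Delta<3v$ with probability at least $1-\delta$.

**Lemma 5.2.** Under Assumption 2.1, with probability at least $1-\delta/2$, every realizable $\pi$ satisfies
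$$L(\pi,q^\pi)\le\frac{2\hat\Delta}n+6\sqrt{\frac\lambda n}+L^*(\bar\pi,q^\pi). \tag{3}$$
Moreover, every realizable $\pi$ satisfies
$$|R_i^{\bar\pi}q^\pi|\le2P_i(\pi\triangle\bar\pi)\qquad\text{for all }i. \tag{4}$$

If we could assume regularity, (4) would make the last term of (3) negligible. A valid band must also allow for a policy that was likely to disagree with its anchor but happened not to. The next theorem shows that realizability limits this effect.

**Theorem 5.3.** Let
$$\hat\varepsilon=\Big(7+\frac{10\hat\Delta}v\Big)\Big(\frac vn\Big)^{1/3}+6\sqrt{\frac\lambda n}+\frac{5\lambda}n .$$
Under Assumption 2.1, with probability at least $1-\delta$, we have $L(\pi,q^\pi)\le\hat\varepsilon$ for all realizable $\pi\in\Pi$. Hence $C_{\hat\varepsilon}$ is a valid band. Under a regular model, with probability at least $1-\delta$,
$$\hat\varepsilon\le37(v/n)^{1/3}+6\sqrt{\lambda/n}+5\lambda/n.$$

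The proof introduces an online learner who knows the model and searches for a policy with large $L^*(\bar\pi,q^\pi)$, updating only $m$ times. Realizability makes this a linear problem in a Hilbert ball, so the average regret is $O(m^{-1/2})$. The learner's choices are predictable, so whatever it gains must appear as disagreements in the data. Each choice can produce at most $\hat\Delta$ of them. This gives $L^*\lesssim m^{-1/2}+(m\hat\Delta+\lambda)/n$. See Appendix C.

## 6 Lower Bound for Simultaneous Confidence Intervals

### 6.1 A Hard Instance

Let $\hat\rho$ be the empirical distribution of the logged states $s_1,\dots,s_n$.

**Theorem 6.1.** Let $u,m,n$ be positive integers with $u^2m^3\le n^2$. There exist

- a finite state space, and kernels with $k\equiv1$ and $\dim\tilde{\mathcal H}=2^{um}+1$,
- a policy class $\Pi$ of VC dimension less than $24u$,
- a measure $\nu$ and a model $P_0$, regular with $\kappa=2$, under which every policy is realizable,
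- a logger under which $s_1',\dots,s_n'$ are i.i.d. uniform on a set and independent of $x_1,\dots,x_n$,

such that the following statements hold under this model and logger.

**(a)** With probability at least $0.99$, $\ W_\varepsilon(\pi,\hat\rho)\le2\varepsilon+144u/n$ for all $\pi\in\Pi$ and $\varepsilon\ge0$.

**(b)** Every valid band satisfies, with probability at least $0.98-2\delta$,
$$\max_{\pi\in\Pi}|C(\pi,\hat\rho)|\ge\frac{\gamma\,um}{800\,n}.$$

If $u=1$, then (b) also holds for bands that satisfy (1) only on models where all of $\Pi$ is realizable.

Take $u=1$ and $m=\lfloor n^{2/3}\rfloor$. By (a), each policy has its own $1-\delta$ interval for $J(\pi,\hat\rho)$ of length $O(n^{-1/2})$. By (b), every simultaneous band has length $\Omega(n^{-1/3})$. This is so even for a band designed with $P_0$ and this logger in mind.

**Idea of the Construction.** Consider an alternative model whose states form a tree. At each node, the transition law puts a small mass on each of two tiny sets of next states. The logger stays at the node until one of the two sets is hit, and then moves to the child associated with the *other* set. The policy that collects the unhit sets has a visible value at every logged state, although none of the planted transitions landed in it.

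A plain tree would be recognizable from the data. We hide it by letting each next state carry a table of one-time pads and ciphertexts. Any two states from different levels of one policy decrypt all its earlier levels, which keeps the VC dimension small. The observed states contain only ciphertexts whose pads sit in unobserved states, so they look independent and uniform. Appendix D gives the details.

### 6.2 The Optimal Tolerance

**Corollary 6.2.** Fix $\gamma\in(0,1)$, $\kappa\ge2$ and $\delta\in(0,1/4]$. There are constants $c,c'>0$ such that, for all sufficiently large $n$ and all $24\le v\le n/\log^3n$,
$$c\,(v/n)^{1/3}\le\varepsilon^*(n,v)\le c'\,(v/n)^{1/3}.$$

*Proof.* In this range, $\sqrt{\lambda/n}+\lambda/n=O((v/n)^{1/3})$. The upper bound therefore follows from Theorem 5.3.

For the lower bound, use Theorem 6.1 with $u=\lfloor v/24\rfloor$ and $m=\lfloor(n/u)^{2/3}\rfloor$. Suppose a valid band has tolerance $\varepsilon$ with probability at least $1-\delta$. Since $3\delta+0.03<1$, this event intersects the events in (a) and (b). Hence
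$$\varepsilon\ge\frac un\Big(\frac{\gamma m}{1600}-72\Big). \tag{5}$$
Finally, $m\to\infty$ uniformly over the stated range, and $um/n\asymp(v/n)^{1/3}$. ∎

## 7 Recovering a Nearly Root-$n$ Rate

The hard instance uses a data-dependent initial distribution, a drifting logger, and a value class of high dimension. Each of the three is needed. The proofs are in Appendix E.

**Proposition 7.1 (One Initial Distribution).** Fix $\rho$ in advance, and choose the anchors so that also $\rho(\pi\triangle\bar\pi)\le\Lambda^{-4}$. Let $\hat\varepsilon=5\sqrt{\lambda/n}+4\hat\Delta/n$, and widen $C_{\hat\varepsilon}(\pi,\rho)$ by $1/n$ on each side. Under Assumption 2.1, with probability at least $1-\delta$, these intervals contain $J(\pi,\rho)$ for all realizable $\pi$.

**Proposition 7.2 (I.I.D. Transitions).** Let $n$ be even. There is a statistic $\hat\varepsilon$ such that $C_{\hat\varepsilon}$ is valid in the sense of (1), and $\hat\varepsilon\le27\sqrt{\lambda/n}$ with probability at least $1-\delta$ whenever the transitions are i.i.d.

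For the third case, suppose there are state-action pairs $x^1,\dots,x^d$ with
$$\|g\|_\infty\le2d\max_j|g(x^j)|+\|g\|_{\tilde{\mathcal H}}/n\qquad\text{for all }g\in\tilde{\mathcal H}. \tag{6}$$
This holds if $\dim\tilde{\mathcal H}=d$. Indeed, take points whose feature vectors have at least half the supremal absolute determinant, and apply Cramer's rule (Awerbuch and Kleinberg, 2008). It also holds if the points form a $1/n$-net in the kernel metric. For a Gaussian kernel of fixed bandwidth with states in $[0,1]^D$, this gives $\log d=O(D\log(2nD))$.

**Theorem 7.3 (Moderate Dimension).** Assume (6), and put
$$T=\Big\lceil\frac{\log(4dn)}{1-\gamma}\Big\rceil,\qquad\lambda'=\lambda+2v\log(8d^2nT^22^T),\qquad\hat\varepsilon=6\sqrt{\frac\lambda n}+\frac{6\hat\Delta+5\lambda'}n .$$
Then $C_{\hat\varepsilon}$ is a valid band.

The logarithmic dependence on $d$ is sharp. Fix $v\ge24$ and the constants of Corollary 6.2, and restrict to $\dim\tilde{\mathcal H}\le d$. Combine Theorems 5.3 and 7.3 with (5), taking $u=1$ and $m=\lfloor\min\{n^{2/3},\log_2(d-1)\}\rfloor$. For $\log d\ge\sqrt{n\log n}$, the optimal tolerance is then
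$$\Theta\big(\min\{n^{-1/3},\ n^{-1}\log d\}\big).$$
For smaller $d$ it is $O(\sqrt{\log n/n})$.

## 8 Conclusion and Future Directions

The interval of Feng et al. (2021) extends to all policies in a VC class and all initial distributions by a change of threshold. The resulting rate is $(v/n)^{1/3}$, and no valid procedure does better in the worst case. This settles the statistical part of their question for deterministic two-action policies, with length measured on regular models.

Their question also concerns computation, which we have not addressed. Our threshold is computed once per dataset, but it requires a maximization over $\Pi$. In addition, our hard class is built for the purpose and depends on $n$. It would be useful to characterize the classes that incur the cube-root rate.

# Appendix

## A Standard Tools

**(T1)** (Pinelis, 1992, Theorem 3.) Let $\xi_1,\dots,\xi_n$ be martingale differences in a separable Hilbert space with $\|\xi_i\|\le\sigma$. For $a>0$, with probability at least $1-2e^{-a}$,
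$$\Big\|\frac1n\sum_i\xi_i\Big\|\le\sigma\sqrt{2a/n}.$$

**(T2)** A class of VC dimension at most $v$ has at most $(N+1)^v$ traces on any $N$ points (Sauer's lemma). For every probability measure $\mu$, it has an $\epsilon$-net in the distance $\mu(\pi\triangle\pi')$ of size at most $e(v+1)(2e/\epsilon)^v$ (Haussler, 1995). For $\epsilon\le1/30$, this is at most $\epsilon^{-2v}$.

**(T3)** Let $X_i\in[0,1]$ be determined by the first $i$ transitions. For $a>0$, with probability at least $1-e^{-a}$,
$$\sum_i\mathbb E[X_i\mid\mathcal G_i]\le2\sum_iX_i+2a.$$
Indeed, $e^{-x}\le1-x/2$ on $[0,1]$. So $\exp\sum_i(\frac12\mathbb E[X_i\mid\mathcal G_i]-X_i)$ has mean at most 1, and Markov's inequality applies.

We will also use
$$|\bar\Pi|\,e^{-\lambda}\le\Lambda^{-v}\le\delta/8. \tag{7}$$

## B Proofs of Lemmas 5.1 and 5.2

Lemma 5.1 is the case $\mathcal F=\{\pi\triangle\bar\pi:\pi\in\Pi\}$ of the following statement.

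**Lemma B.1.** Let $\mathcal F$ be a countable family of sets with at most $(N+1)^{2v}$ traces on any $N$ points, for every $N$. Suppose $\nu(f)\le\Lambda^{-4}$ for all $f\in\mathcal F$. Under a regular model, with probability at least $1-\delta$, each $f\in\mathcal F$ contains $s_i'$ for fewer than $3v$ indices $i$.

*Proof.* We may assume $3v\le n$. Let $E$ be the set of $3v$-tuples contained in some member of $\mathcal F$. Put $N=\Lambda^4$ and draw $N+3v$ independent points from $\nu$.

Suppose the first $3v$ points form a tuple in $E$, and take the first $f$ in an enumeration of $\mathcal F$ that contains them. With conditional probability at least $(1-1/N)^N\ge1/4$, this $f$ contains none of the other points. In that case the index set $\{1,\dots,3v\}$ is a trace. All index sets of this size are equally likely to be traces, so
$$\frac14\,\nu^{\otimes3v}(E)\binom{N+3v}{3v}\le(N+3v+1)^{2v}\le(2N)^{2v}.$$
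By regularity and successive conditioning, the joint law of any $3v$ of the $s_i'$ is at most $\kappa^{3v}\nu^{\otimes3v}$. The failure probability is therefore at most
$$\binom n{3v}\kappa^{3v}\nu^{\otimes3v}(E)\le4(2N)^{2v}\Big(\frac{n\kappa}N\Big)^{3v}=4\Big(\frac{4(n\kappa)^3}{\Lambda^4}\Big)^v\le\delta.\qquad∎$$

*Proof of Lemma 5.2.* For a policy $\pi$, define elements of $\mathcal H\otimes(\tilde{\mathcal H}\oplus\mathbb R)$ by
$$\hat g_i^\pi=k(x_i,\cdot)\otimes\Big(\tilde k(x_i,\cdot)-\gamma\tilde k\big((s_i',\pi(s_i')),\cdot\big),\ -r_i\Big),\qquad g_i^\pi=\mathbb E[\hat g_i^\pi\mid\mathcal G_i].$$
Both have norm at most $\sqrt5$, and $\|\hat g_i^\pi-g_i^\pi\|\le\sqrt8$. They satisfy
$$\langle\omega\otimes(q,1),\hat g_i^\pi\rangle=\omega(x_i)\hat R_i^\pi q,\qquad\langle\omega\otimes(q,1),g_i^\pi\rangle=\omega(x_i)R_i^\pi q. \tag{8}$$
If $\|\omega\|_{\mathcal H}\le1$ and $q\in\mathcal Q$, then $\|\omega\otimes(q,1)\|\le\sqrt2$.

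By (T1) and (7), with probability at least $1-\delta/2$, every anchor satisfies
$$\Big\|\frac1n\sum_i(\hat g_i^{\bar\pi}-g_i^{\bar\pi})\Big\|\le4\sqrt{\lambda/n}.$$
On this event, (8) gives $L(\bar\pi,q)\le L^*(\bar\pi,q)+6\sqrt{\lambda/n}$ for all $q\in\mathcal Q$. Replacing $\bar\pi$ by $\pi$ changes at most $\hat\Delta$ residuals, each by at most 2. This proves (3).

The Bellman equation gives $R_i^\pi q^\pi=0$. Hence
$$R_i^{\bar\pi}q^\pi=\gamma\,\mathbb E\big[q^\pi(s_i',\pi)-q^\pi(s_i',\bar\pi)\mid\mathcal G_i\big],$$
which proves (4). ∎

## C Proof of the Concentration Bound in Theorem 5.3

Fix the model and an anchor $\bar\pi$ to which some realizable policy is assigned. Write $g_i=g_i^{\bar\pi}$, and define the nonrandom set
$$U=\big\{\omega\otimes(q^\pi,1):\ \|\omega\|_{\mathcal H}\le1,\ \pi\text{ realizable with anchor }\bar\pi\big\}.$$
By (8), the supremum of $nL^*(\bar\pi,q^\pi)$ over these policies equals $\sup_{\theta\in U}\sum_i\langle\theta,g_i\rangle$.

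**Step 1: A learner with few updates.** Split $\{1,\dots,n\}$ into $m=\lceil(n/v)^{2/3}\rceil\le n$ consecutive blocks, each of length at most $b=2n/m$. Let $G_j$ be the sum of the $g_i$ over block $j$, so that $\|G_j\|\le\sqrt5\,b$. Set $\theta_1=0$. Let $\theta_{j+1}$ be the projection of $\theta_j+\tau G_j$ onto the closed convex hull of $U$. For every $\theta\in U$,
$$\|\theta_{j+1}-\theta\|^2\le\|\theta_j-\theta\|^2-2\tau\langle\theta-\theta_j,G_j\rangle+5\tau^2b^2 .$$
Sum over $j$, use $\|\theta\|^2\le2$, and take $\tau=(5b^2m/2)^{-1/2}$. This gives
$$\sup_{\theta\in U}\sum_i\langle\theta,g_i\rangle\le\sum_j\langle\theta_j,G_j\rangle+b\sqrt{10m}. \tag{9}$$

**Step 2: The learner's gain appears in the data.** Fix an enumerated countable dense subset of the convex hull of $U$. For each of its elements, fix a finite convex representation $\sum_la_l\,\omega_l\otimes(q^{\pi_l},1)$. Let $\tilde\theta_j$ be the first element within $1/(3n)$ of $\theta_j$. Replacing every $\theta_j$ by $\tilde\theta_j$ changes the right side of (9) by at most 1.

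Using the representation of $\tilde\theta_j$, define
$$f_j=\sum_la_l\,\mathbf 1_{\pi_l\triangle\bar\pi}.$$
This function takes values in $[0,1]$ and is determined before block $j$ begins. For $i$ in block $j$, put $X_i=f_j(s_i')$. By (4) and (8),
$$\langle\tilde\theta_j,g_i\rangle\le2\,\mathbb E[X_i\mid\mathcal G_i].$$
Each set $\pi_l\triangle\bar\pi$ contains $s_i'$ for at most $\hat\Delta$ indices. So the $X_i$ sum to at most $\hat\Delta$ within each block. By (T3), with probability at least $1-e^{-\lambda}$,
$$\sum_j\langle\tilde\theta_j,G_j\rangle\le4m\hat\Delta+4\lambda .$$

**Step 3: Combining the bounds.** Take a union bound over the anchors using (7), and apply (3). With probability at least $1-\delta$, every realizable $\pi$ satisfies
$$L(\pi,q^\pi)\le\frac{2\sqrt{10}}{\sqrt m}+\frac{(4m+2)\hat\Delta}n+6\sqrt{\frac\lambda n}+\frac{4\lambda+1}n.$$
Since $1\le(n/v)^{2/3}\le m\le2(n/v)^{2/3}$, the right side is at most $\hat\varepsilon$. Validity follows from (2). The bound under regular models follows from Lemma 5.1. ∎

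## D Proof of the Lower Bound in Theorem 6.1

Set
$$p=\frac{um}{100n},\qquad M=100n^2,\qquad B_t=(4uM)^t\quad(1\le t\le m).$$
The hypothesis gives $um\le n$ and $p\sqrt m\le1/100$.

### D.1 The Policy Class

Let $\mathcal Y$ be the set of pairs $(\ell,z)$, where the *name* $\ell$ lies in $[M]$ and the *table* $z$ has $M$ rows of $B_m$ bits. Write $z[\ell']$ for the row indexed by $\ell'$.

A *level-$t$ cell* is specified by a name and a table with $M$ rows of $B_t$ bits. It consists of the elements of $\mathcal Y$ that have this name and whose rows begin with the specified rows. Any two cells are nested or disjoint.

Consider an array $h=(c_{t,j})_{t\in[m],j\in[u]}$, where $c_{t,j}=(\ell_{t,j},z_{t,j})$ is a level-$t$ cell and all names are distinct. Let $h_{<t}$ denote its first $t-1$ levels. Encode $h_{<t}$ as a string $e(h_{<t})\in\{0,1\}^{B_t}$ as follows: write $1^t0$, then the names and tables in a fixed order, then zeros. There is enough room, because
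$$t+1+\sum_{t'<t}u\big(\lceil\log_2M\rceil+MB_{t'}\big)\le t+1+\tfrac23B_t\le B_t .$$
Any string beginning with $e(h_{<t})$ determines both $t$ and $h_{<t}$.

Call $h$ a *chain* if, for all $t<t'$ and $j,j'\in[u]$,
$$z_{t',j'}[\ell_{t,j}]\quad\text{begins with}\quad z_{t,j}[\ell_{t',j'}]\oplus e(h_{<t}), \tag{10}$$
where $\oplus$ is bitwise addition modulo 2. Each chain defines the policy that takes action 1 exactly on the union of its cells. Let $\Pi$ be the class of these policies. They all have the same uniform measure in $\mathcal Y$, namely
$$\alpha=\sum_{t=1}^m\frac uM\,2^{-MB_t}\le2^{-100n^2}.$$

**Lemma D.1.** The VC dimension of $\Pi$ is less than $24u$.

*Proof.* Fix a set $A\subseteq\mathcal Y$ of size $24u$ and a chain $h$. Suppose $A$ meets cells of $h$ in at least two levels, and let $t<t'$ be the last two such levels. Choose points $(\ell,z)$ and $(\ell',z')$ of $A$ from these two levels. By (10), the string $z[\ell']\oplus z'[\ell]$ begins with $e(h_{<t})$. So the two points determine $h_{<t}$.

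The trace of the policy on $A$ is therefore determined by an ordered pair of points and the traces of at most $2u$ cells. If fewer than two levels are met, the pair is not needed. Since cells are nested or disjoint, they have at most $2|A|$ traces on $A$. The number of policy traces is thus at most
$$|A|^2\sum_{i\le2u}\binom{48u}i\le576u^2(24e)^{2u}\le2^{10u}\,2^{13u}<2^{24u}.$$
So $A$ is not shattered. ∎

### D.2 The Regular Model and Part (a)

The state space consists of $\mathcal Y$, an absorbing state $\dagger$, and *query states* $(w,j)$ with label $w\in[2^{um}]$ and $j\in[u]$. Policies take action 0 outside $\mathcal Y$.

In all our models, action $a$ at a state of $\mathcal Y$ earns $a/2$ and leads to $\dagger$. All other rewards are zero. A query state leads to a state of $\mathcal Y$, with a law that does not depend on the action.

Let $\tilde{\mathcal H}$ consist of the functions
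$$q((w,j),a)=\beta_w,\qquad q(y,a)=\beta_0\,a\quad(y\in\mathcal Y),\qquad q(\dagger,a)=0,$$
with squared norm $\beta_0^2+\sum_w\beta_w^2$. Its kernel has diagonal at most 1. Let $k\equiv1$.

Under $P_0$, every query state leads to a uniform element of $\mathcal Y$. This model is regular with $\kappa=2$ and $\nu=\frac12\mathrm{Unif}(\mathcal Y)+\frac12\delta_\dagger$. Every policy has $\beta_0=1/2$ and $\beta_w=\gamma\alpha/2$. Since $\alpha2^{um/2}\le1/2$, every policy is realizable.

The logger draws distinct labels $w_1,\dots,w_m$ uniformly at random and moves along the list
$$(w_1,1),\dots,(w_1,u),\ (w_2,1),\dots,(w_m,u).$$
It queries the current state with action 0. After each query it tosses an independent coin with heads probability $p$, and it advances on heads. At the last state it stays. All logged states are query states, so under $P_0$,
$$J(\pi,\hat\rho)=\gamma\alpha/2\le\gamma p/8\qquad\text{for all }\pi\in\Pi. \tag{11}$$

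For $\omega\equiv1$, the terms involving query states cancel in the definition of $I$. This leaves
$$I(1;\pi,\hat\rho)=\frac\gamma n\,\#\{i:s_i'\in\pi\}.$$
Apply Lemma B.1 to $\mathcal F=\Pi$ with $v=24u$, $\kappa=2$ and failure probability $0.01$. Its hypothesis holds because $\alpha\le(1600n)^{-4}$. With probability at least $0.99$, every count is below $72u$. This proves (a).

### D.3 The Alternative Models

A *leaf* is an array $\eta\in\{0,1\}^{m\times u}$. A *level-$t$ node* is an array $\zeta\in\{0,1\}^{(t-1)\times u}$, for $t\in[m]$. The nodes on the path to $\eta$ are its truncations $\eta_{<t}$. There are at most $2^{um}$ nodes. Draw a random object $Z$ in three steps.

1. Assign distinct labels $w_\zeta$ to the nodes uniformly at random.
2. Independently, draw distinct names $(\ell_{t,j})_{t\in[m],j\in[u]}$ uniformly at random.
3. Proceed by increasing $t$. For each level-$t$ node $\zeta$, each $j\in[u]$ and each $b\in\{0,1\}$, draw a level-$t$ cell $c(\zeta,j,b)$ with name $\ell_{t,j}$. The earlier cells $c(\zeta_{<t'},j',\zeta_{t',j'})$, for $t'<t$ and $j'\in[u]$, prescribe some of its bits through (10). All its other bits are fresh fair bits.

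The prescribed bits lie in the rows indexed by names from earlier levels. These names are distinct, so the prescriptions never conflict. For every leaf $\eta$, the cells $c(\eta_{<t},j,\eta_{t,j})$ form a chain. Call its policy $\pi_\eta$.

Call $Z$ *good* if any two drawn cells with the same name differ within the first $B_1$ bits of the row indexed by that name. This row is never prescribed, and there are at most $2n2^n$ cells. Hence
$$\Pr(Z\text{ is not good})\le(2n2^n)^2\,2^{-B_1}<0.001 .$$
If $Z$ is good, all drawn cells are pairwise disjoint.

In the model $P_Z$, the next state from $(w_\zeta,j)$ has law
$$(1-p)\,\mathrm{Unif}(\mathcal Y)+\frac p2\,\mathrm{Unif}\big(c(\zeta,j,0)\big)+\frac p2\,\mathrm{Unif}\big(c(\zeta,j,1)\big). \tag{12}$$
Query states with unused labels behave as under $P_0$.

**Lemma D.2.** If $Z$ is good, every $\pi_\eta$ is realizable under $P_Z$, and $q^{\pi_\eta}\ge\gamma p/4$ at all states $(w_{\eta_{<t}},j)$. If also $u=1$, every policy in $\Pi$ is realizable.

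*Proof.* By disjointness,
$$q^{\pi_\eta}((w_\zeta,j),a)=\frac\gamma2\Big((1-p)\alpha+\frac p2\,\mathbf 1\{\zeta\text{ is on the path to }\eta\}\Big).$$
At unused labels the value is $\gamma\alpha/2$. These values do not depend on $j$, so $q^{\pi_\eta}\in\tilde{\mathcal H}$. The path has $m$ nodes, and therefore
$$\|q^{\pi_\eta}\|_{\tilde{\mathcal H}}^2\le\frac14+\frac14\big(\alpha2^{um/2}+p\sqrt m\big)^2\le1 .$$

Now let $u=1$, so that there is no dependence on $j$, and take any $\pi\in\Pi$. By goodness, each of its $m$ cells meets at most one drawn cell. So $\beta_w\le\alpha/2$ at all but $m$ labels, and $\beta_w\le(\alpha+p)/2$ at those. The same norm bound applies. ∎

**The Alternative Logger.** Draw a uniform leaf $\eta$, independent of $Z$. For each $(t,j)$, independently draw $y_{t,j}$ uniformly from the cell
$$c(\eta_{<t},\,j,\,1-\eta_{t,j}).$$
This is the sibling of the cell used by $\pi_\eta$.

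Generate the data by moving along the list in Appendix D.2 with $w_t=w_{\eta_{<t}}$. For each query at position $(t,j)$, toss a coin with heads probability $p$.

- On tails, record a fresh uniform next state and stay.
- On heads, record $y_{t,j}$ and advance.

After heads at the last position, keep querying the last state, with fresh draws from (12).

Given $Z$, these data satisfy Assumption 2.1 for $P_Z$. Indeed, everything recorded before heads occurs at $(t,j)$ depends on $\eta$ only through earlier positions. So $\eta_{t,j}$ is still a fair bit, and the next state has law (12). All logged states lie on the path to $\eta$. By Lemma D.2, for good $Z$,
$$J(\pi_\eta,\hat\rho)\ge\gamma p/4\qquad\text{under }P_Z. \tag{13}$$

### D.4 Indistinguishability and Part (b)

**Lemma D.3.** Averaged over $Z$, the law of the alternative data is within total variation distance $0.015$ of the law of the data in Appendix D.2.

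*Proof.* Condition on $\eta$, the labels and the names. Let $h$, with tables $z_{t,j}$, be the chain of $\pi_\eta$. The prescribed bits in the table of $y_{t',j'}$ are the strings
$$X_{t,j,t',j'}=z_{t,j}[\ell_{t',j'}]\oplus e(h_{<t}),\qquad t<t',\ j\in[u].$$
Let $X_t$ collect all these strings with first index $t$.

The rows $z_{t,j}[\ell_{t',j'}]$ with $t'>t$ are distinct rows of level-$t$ cells, and none of them is prescribed. They are therefore independent and uniform given $h_{<t}$. It follows that $X_t$ is uniform given $h_{<t}$. The collections $X_1,\dots,X_{t-1}$ are functions of $h_{<t}$. By induction, $X_1,\dots,X_{m-1}$ are jointly uniform.

Each string $X_{t,j,t',j'}$ occupies exactly one place among the tables of the $y_{t',j'}$. All remaining bits of these tables are fresh. Hence the tables of the $y_{t,j}$ are independent and uniform.

Now remove the conditioning. The labels $w_{\eta_{<t}}$ form a uniform sequence of distinct labels. The coins and the family $(y_{t,j})$ are independent of these labels and of each other. The family $(y_{t,j})$ is an i.i.d. uniform sample from $\mathcal Y$ conditioned on having distinct names. Its law is thus within $\binom{um}2/M\le0.005$ of the i.i.d. law.

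Couple the two experiments by using the same coins, the same labels and the same next states on tails. Couple the next states on heads optimally. The datasets agree unless this last coupling fails or at least $um$ heads occur. By Markov's inequality, the latter event has probability at most $np/(um)=0.01$. ∎

*Proof of (b).* Let $E$ be the event that $C(\pi,\hat\rho)$ contains a number at least $\gamma p/4$ for some $\pi\in\Pi$. This event depends only on the data and the band's own randomness.

For every good $Z$, validity, Lemma D.2 and (13) give $\Pr(E)\ge1-\delta$ under $P_Z$. Average over $Z$ and apply Lemma D.3. Under $P_0$ we obtain
$$\Pr(E)\ge1-\delta-0.016 .$$
By validity under $P_0$ and (11), with probability at least $1-\delta$ every $C(\pi,\hat\rho)$ also contains a number at most $\gamma p/8$. Both events hold with probability at least $0.98-2\delta$. On their intersection, some interval has length at least $\gamma p/8=\gamma um/(800n)$.

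When $u=1$, we used validity only under models where every policy is realizable. ∎

## E Proofs for Section 7

### E.1 Proof of Proposition 7.1

Apply (T2) to $(\nu+\rho)/2$ at accuracy $\Lambda^{-4}/2$. This gives at most $4^v\Lambda^{8v}\le\Lambda^{9v}$ anchors with the required properties.

Fix the model. Among the realizable policies assigned to a given anchor, if there are any, choose $\pi^+$ and $\pi^-$ whose values $J(\cdot,\rho)$ are within $1/(2n)$ of the supremum and the infimum. These choices do not depend on the data, because $\rho$ is fixed. By (T1) with $\sigma=3$ and (7), with probability at least $1-\delta$, all chosen policies satisfy $L(\pi^\pm,q^{\pi^\pm})\le5\sqrt{\lambda/n}$.

Let $\pi$ be realizable with the same anchor. It disagrees with $\pi^\pm$ on at most $2\hat\Delta$ logged next states, so $L(\pi,q^{\pi^\pm})\le\hat\varepsilon$. By (2), the interval $C_{\hat\varepsilon}(\pi,\rho)$ contains both numbers $\mathbb E_\rho\, q^{\pi^\pm}(s,\pi)$. These are within $4\Lambda^{-4}\le1/(2n)$ of $J(\pi^\pm,\rho)$. The widened interval therefore contains $J(\pi,\rho)$. ∎

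### E.2 Proof of Proposition 7.2

Let $F_1(\pi,q)$ and $F_2(\pi,q)$ be the averages of $\hat R_i^\pi q\,k(x_i,\cdot)$ over the first and second halves of the data. Set
$$\hat S=\sup_{\pi\in\Pi,\,q\in\mathcal Q}\|F_1(\pi,q)-F_2(\pi,q)\|_{\mathcal H},\qquad\hat\varepsilon=\tfrac32\hat S+7\sqrt{\lambda/n}.$$

If no policy is realizable, coverage is vacuous. Otherwise, choose a realizable $\pi^\circ$ that maximizes $\|F_1(\pi,q^\pi)\|$ to within $1/n$. This choice depends only on the model and the first half. Applying (T1) conditionally on that half gives $\|F_2(\pi^\circ,q^{\pi^\circ})\|\le6\sqrt{\lambda/n}$ with probability at least $1-\delta$. On this event, every realizable $\pi$ satisfies
$$L(\pi,q^\pi)\le\|F_1(\pi,q^\pi)\|+\tfrac12\hat S\le\|F_2(\pi^\circ,q^{\pi^\circ})\|+\tfrac32\hat S+\tfrac1n\le\hat\varepsilon .$$
By (2), the band is valid.

Now suppose the transitions are i.i.d. For each $i\le n/2$, swap transitions $i$ and $i+n/2$ with probability $1/2$, independently. This preserves the law of the data. Conditionally on the original data, it attaches independent random signs to the vectors $\hat g_i^\pi-\hat g_{i+n/2}^\pi$, which have norm at most $2\sqrt5$. By (T2), there are at most $(n+1)^v$ such sequences of vectors. By (T1) and (8),
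$$\hat S\le\sqrt2\cdot2\sqrt5\cdot\sqrt{4\lambda/n}\le13\sqrt{\lambda/n},$$
except with probability $2(n+1)^ve^{-\lambda}\le\delta$. ∎

### E.3 Proof of Theorem 7.3

Fix the model, and define a probability measure $\mu$ on states as follows. Choose $j\in[d]$ and $t\in[T]$ uniformly, start from $x^j$, take uniformly random actions afterwards, and output the state after $t$ transitions. Under any deterministic policy started from any $x^j$, the law of the state after $t\le T$ transitions is at most $dT2^T\mu$.

Put $\epsilon_1=(8d^2nT^22^T)^{-1}$. Let $\pi,\pi'$ be realizable with $\mu(\pi\triangle\pi')\le2\epsilon_1$, and let $g=q^\pi-q^{\pi'}$. The two Bellman equations give
$$g(x)=\gamma\,\mathbb E[g(s',\pi)\mid x]+\gamma\,\mathbb E\big[q^{\pi'}(s',\pi)-q^{\pi'}(s',\pi')\mid x\big].$$
Iterating this identity $T$ times yields
$$|g(x^j)|\le2\gamma^T+2T\cdot dT2^T\cdot2\epsilon_1\le\frac1{dn}.$$
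By (6), $\|g\|_\infty\le4/n$.

By (T2), $\Pi$ can be partitioned into at most $\epsilon_1^{-2v}$ parts of $\mu$-diameter at most $2\epsilon_1$. Refine this partition according to the anchors. Choose one realizable representative $\pi'$ from each part that has one. These representatives do not depend on the data.

Apply (T3) with $a=\lambda'$ to each representative, and use (7). With probability at least $1-\delta/2$, all of them satisfy
$$\sum_iP_i(\pi'\triangle\bar\pi)\le2\hat\Delta+2\lambda',$$
where $\bar\pi$ is the anchor of the part. For any realizable $\pi$ in the part of $\pi'$, inequality (4) then gives
$$L^*(\bar\pi,q^\pi)\le L^*(\bar\pi,q^{\pi'})+2\|q^\pi-q^{\pi'}\|_\infty\le\frac{4\hat\Delta+4\lambda'+8}n .$$
Combine this with (3) and $\lambda'\ge8$. With probability at least $1-\delta$, we obtain $L(\pi,q^\pi)\le\hat\varepsilon$ for all realizable $\pi$. Validity follows from (2). ∎
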